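\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inT}{\operatorname{int}}

\begin{document}
\title{Undecidability and alternating projections\\ for semi-algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near a point where two closed sets are intrinsically transversal, alternating projections converge linearly. We ask whether some condition of the same kind is both necessary and sufficient, and prove that none is: for compact semi-algebraic sets in $\R^9$, even subtransversal ones, local linear convergence is undecidable. In $\R^{13}$, no computable list of sufficient conditions is complete, and neither is any computable list of obstructions. The proof shows that a convergent sequence of alternating projections can carry an arbitrary compact semi-algebraic dynamical system.
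\end{abstract}

\section{Transversality and linear convergence}

The method of alternating projections seeks a common point of two nonempty closed sets $X$ and $Y$ in a Euclidean space $\E$, using only nearest points in each. We write $d(v,X)$ for the distance from a point $v$ to $X$, and $P_X(v)$ for the set of points attaining it. An {\em alternating sequence} $(x_k)$ satisfies
\[
x_0\in X,\qquad y_k\in P_Y(x_k),\qquad x_{k+1}\in P_X(y_k)\qquad (k=0,1,2,\ldots),
\]
ties being broken arbitrarily. The definition gives
\begin{equation}\label{descent}
d(x_{k+1},Y)\le d(x_k,Y)\qquad\text{and}\qquad |x_{k+1}-x_k|\le 2\,d(x_k,Y).
\end{equation}
The sequence {\em stops} if it reaches $X\cap Y$, after which it is constant.

The method {\em converges linearly near} a point $z\in X\cap Y$ if every alternating sequence starting close enough to $z$ has a limit $\bar x\in X\cap Y$, with $|x_k-\bar x|\le Cr^k$ for some constants $C$ and $r<1$. These constants may depend on the sequence. The linear convergence is {\em uniform} if, for a single choice of $C$ and $r<1$, all such sequences satisfy
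\[
|x_k-\bar x|\le Cr^k\,d(x_0,Y)\qquad\text{for all $k$}.
\]

Drusvyatskiy, Ioffe and Lewis \cite{DIL} found a geometric guarantee that requires no regularity of either set. Denote the limiting normal cone \cite{RW} by $N_X(x)$. The sets are {\em intrinsically transversal} at $z$ if, for some $\kappa>0$, all points $x\in X\setminus Y$ and $y\in Y\setminus X$ near $z$ satisfy
\[
\max\big\{d(u,N_Y(y)),\,d(u,-N_X(x))\big\}\ge\kappa,\qquad\text{where } u=\frac{x-y}{|x-y|}.
\]
This property follows from {\em transversality}, meaning $N_X(z)\cap-N_Y(z)=\{0\}$. In turn it implies uniform linear convergence, as the proof of \cite[Theorem 6.1]{DIL} shows. It also implies {\em subtransversality}, the existence of a constant $c$ such that
\[
d(v,X\cap Y)\le c\,\big(d(v,X)+d(v,Y)\big)\qquad\text{for all $v$ near $z$}.
\]
Intrinsic transversality is not necessary for linear convergence, and subtransversality is not sufficient.

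All three properties are {\em first-order} in the sense of logic. Each can be written as a finite formula involving polynomial inequalities, membership of $X$ and $Y$, and quantifiers over real numbers. Suppose that the sets are {\em semi-algebraic}, and presented as Boolean combinations of polynomial inequalities with rational coefficients. (Inputs to algorithms always take this form below.) The Tarski--Seidenberg algorithm eliminates the quantifiers from any such formula \cite{BPR}, so at a rational point $z$ each property can be checked. It is natural to hope for a condition between intrinsic transversality and subtransversality, checkable in the same way, that captures linear convergence exactly.

\section{Deciding linear convergence}

No such condition exists.

\begin{thm}\label{basic}
No algorithm decides, given two compact semi-algebraic sets in $\R^9$ containing the origin, whether the method of alternating projections converges linearly near the origin.
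\end{thm}

The result is insensitive to how linear convergence is defined. In the instances we construct, either all alternating sequences stop within a common number of iterations, or some, starting arbitrarily near the origin, converge only like $k^{-1/2}$. The slow sequences involve no ties. Moreover, the sets are always subtransversal, and one of them is fixed.

We first place the result in context. For convex sets, uniform linear convergence is equivalent to subtransversality \cite{BB,LTT}. For nonconvex sets, sufficient conditions appear in \cite{LLM,BLPW,HL,DIL}, and Noll and Rondepierre \cite{NR} give one that is implied by intrinsic transversality. Kruger \cite{Kruger} compares several transversality properties, and Luke, Teboulle and Thao \cite{LTT} derive necessary conditions. Closest to our question, Ochiai, Sekiguchi and Waki \cite{OSW} use elimination theory to determine the exact rate for certain semi-algebraic sets meeting a linear subspace. Theorem \ref{basic} shows that neither line of work can extend to a complete test for all semi-algebraic pairs. We know of no earlier undecidability result for projection methods.

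For general dynamical systems, on the other hand, such results are familiar. Arnol'd \cite{Arnold} proved that stability of an equilibrium has no algebraic criterion. Moore \cite{Moore} and Koiran, Cosnard and Garzon \cite{KCG} encoded Turing machines as piecewise affine maps of the plane. Blondel and coauthors \cite{BBKPT,BBKT} proved stability undecidable for piecewise affine systems, and we borrow from \cite{BBKT} the idea of controlling all starting points through a theorem of Hooper \cite{Hooper}.

Those results do not apply directly, because alternating projection is a descent method. It minimizes the coupling function of \cite{DIL}, the distance $|x-y|$ on $X\times Y$, in each variable in turn. It therefore seems to leave no room for recurrent dynamics, especially while converging. Our main tool, Theorem \ref{simulation}, shows that it can nonetheless carry any compact semi-algebraic system.

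\section{A hierarchy of conditions}

We begin with two elementary observations about what can be checked. For an integer $N\ge1$, say that {\em condition $(T_N)$} holds at $z$ if there exists $\delta>0$ such that every alternating sequence with $|x_0-z|<\delta$ satisfies
\[
d(x_N,Y)\le\tfrac12\, d(x_0,Y).
\]
Each of these conditions is first-order, and each implies the next.

\begin{prop}\label{hierarchy}
The method converges uniformly linearly near $z$ if and only if condition $(T_N)$ holds for some $N$.
\end{prop}

\begin{proof}
Necessity follows from the inequality $d(x_k,Y)\le|x_k-\bar x|$. Conversely, assume $(T_N)$, and suppose $(4N+1)|x_0-z|<\delta$. Using \eqref{descent}, induction on $l$ gives
\[
d(x_{lN},Y)\le2^{-l}d(x_0,Y)\qquad\text{and}\qquad |x_{lN}-x_0|\le4N\,d(x_0,Y)\le 4N|x_0-z|,
\]
the second inequality keeping $x_{lN}$ within distance $\delta$ of $z$. Summing the step lengths shows that the sequence has a limit $\bar x\in X\cap Y$, with $|x_k-\bar x|\le8N2^{-k/N}d(x_0,Y)$.
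\end{proof}

Thus uniform linear convergence, when it holds, can be verified by testing $N=1,2,3,\ldots$. For regular sets the search is unnecessary. Following \cite{LLM}, the set $X$ is {\em super-regular} at $z$ if, for each $\epsilon>0$, all points $x,x'\in X$ near $z$ and normals $v\in N_X(x)$ satisfy $\ip{v}{x'-x}\le\epsilon|v||x'-x|$. Convex sets and smooth manifolds are examples. The next statement is a routine extension of the convex case, included for contrast.

\begin{prop}\label{regular}
If both sets are super-regular at $z$, then uniform linear convergence near $z$ is equivalent to intrinsic transversality.
\end{prop}

\begin{proof}
One direction comes from \cite{DIL}. For the other, suppose that intrinsic transversality fails. Choose points $x^j\in X\setminus Y$ and $y^j\in Y\setminus X$ tending to $z$, whose normalized differences converge to a unit vector $u$ with $d(u,N_Y(y^j))\to0$ and $d(u,-N_X(x^j))\to0$. Apply the similarities $v\mapsto(v-y^j)/|x^j-y^j|$, so that $y^j$ becomes $0$ and $x^j$ tends to $u$. By super-regularity, limits of points from the images of $Y$ satisfy $\ip{u}{\cdot}\le0$, and limits of points from the images of $X$ satisfy $\ip{u}{\cdot}\ge1$. Hence points tending to $u$ have projections onto the images of $Y$ tending to $0$, and points tending to $0$ have projections onto the images of $X$ tending to $u$. For each fixed $N$, alternating sequences starting at $x^j$ therefore satisfy $d(x_N,Y)/d(x_0,Y)\to1$, so $(T_N)$ fails.
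\end{proof}

Undecidability therefore arises only once regularity is dropped, as it is in \cite{DIL}.

\section{The coupling function on a twisted square}\label{sec:square}

Fix the constant $\tau=1/100$, an integer $m\ge1$, the cube $Q=[0,1]^m$, and a point $\dagger\in\R^m\setminus Q$ with rational coordinates, which signifies halting. Let $Q^\dagger=Q\cup\{\dagger\}$.

\begin{defn}
A {\em system} is a compact semi-algebraic set $R\subset[0,\tau]\times Q\times Q^\dagger$ such that the set of {\em successors}
\[
R_t(p)=\{q:(t,p,q)\in R\}
\]
is nonempty for all $t\in[0,\tau]$ and $p\in Q$. A {\em path} is a sequence $p_0,p_1,\ldots$ with $p_{l+1}\in R_{s_l}(p_l)$ for some numbers $s_l\in(0,\tau]$. It {\em ends} if it reaches $\dagger$, and otherwise continues forever.
\end{defn}

The graph of any continuous semi-algebraic map from $Q$ to itself, for example, defines a system that is independent of $t$.

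We represent points of $Q^\dagger$ by unit vectors in $\R^{m+1}$, setting
\[
\sigma(p)=\frac{\big(6mp,\;|p|^2-9m^2\big)}{|p|^2+9m^2}\quad(p\in Q),\qquad
\sigma(\dagger)=h=(0,\ldots,0,1).
\]
On the cube, $\sigma$ is a rescaled inverse stereographic projection. It is injective, and
\begin{equation}\label{far}
\ip{\sigma(p)}{h}\le-\tfrac45\qquad\text{for all }p\in Q.
\end{equation}

Now consider the space $\E=\R\times\C\times\R^{m+1}\times\R^{m+1}$, of real dimension $2m+5$. Let $w(t)=t^2+it^3$. Given a system $R$, define, for $t\in[0,\tau]$, the points
\begin{align*}
\gamma_0(t,p,q)&=\big(t,\;w(t),\;t^2\sigma(q),\;t^2\sigma(p)\big) && \text{for }(t,p,q)\in R,\\
\gamma_1(t,q)&=\big(t,\;iw(t),\;t^2\sigma(q),\;0\big) && \text{for }q\in Q^\dagger,\\
\gamma_2(t,p)&=\big(t,\;-w(t),\;t^2\sigma(p),\;t^2\sigma(p)\big) && \text{for }p\in Q,\\
\gamma_3(t,p)&=\big(t,\;-iw(t),\;0,\;t^2\sigma(p)\big) && \text{for }p\in Q.
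\end{align*}
Denote the range of $\gamma_j$ by $\Gamma_j$, reading indices modulo $4$, and set
\begin{equation}\label{sets}
Z=\{\gamma_1(t,\dagger):0\le t\le\tau\},\qquad
X=\Gamma_0\cup\Gamma_2\cup Z,\qquad Y=\Gamma_1\cup\Gamma_3 .
\end{equation}
These sets are compact and semi-algebraic, and quantifier elimination computes their descriptions from that of $R$. Only $X$ depends on $R$. Comparing second components shows that $X\cap Y$ is the arc $Z$, which contains the origin.

Geometrically, the sets $\Gamma_j$ are four thin horns with a common tip. At height $t$, their second components are the corners of a square, and $X$ and $Y$ take alternate corners. Each corner is almost equidistant from its two neighbors. However, the square turns slightly as $t$ varies, and since projection always decreases $t$, the twist always favors the same neighbor. The iterates therefore circle the square, passing data along in the last two components.

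To make this precise, we compute the coupling function. Consider points $v\in\Gamma_j$ and $v'\in\Gamma_{j\pm1}$, with first components $t$ and $s$. Exactly one of the last two components is used by both $\Gamma_j$ and $\Gamma_{j\pm1}$. Write its values as $t^2a$ and $s^2a'$, for unit vectors $a$ and $a'$. Let $\mu=2$ if $j$ is even, and $\mu=3$ if $j$ is odd. Since
\[
|w(t)|^2=t^4+t^6\qquad\text{and}\qquad \mathrm{Re}\big(\overline{w(t)}\,i\,w(s)\big)=t^2s^2(t-s),
\]
we obtain
\begin{equation}\label{coupling}
|v-v'|^2=\phi_\pm(s)+t^2s^2|a-a'|^2,
\end{equation}
where
\[
\phi_\pm(s)=(t-s)^2+(5-\mu)t^4+t^6+\mu s^4+s^6-2t^2s^2\big(1\pm(t-s)\big).
\]

\begin{lem}[Twist]\label{twist}
Fix $t\in(0,\tau]$ and $\mu\in\{2,3\}$. On the interval $[0,\tau]$, the function $\phi_+$ has a unique minimizer $\psi_\mu(t)$, and
\[
t-9t^3\le\psi_\mu(t)\le t-t^3,\qquad t^4\le\min\phi_+\le3.1\,t^4,\qquad \min\phi_+<\min\phi_- .
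\]
\end{lem}

\begin{proof}
For all $s\in[0,\tau]$ we have
\begin{align*}
\phi_\pm''(s)&=2+12\mu s^2+30s^4-4t^2\mp4t^2(t-3s)\;\in\;[1,3],\\
\phi_\pm'(t)&=4(\mu-1)t^3\pm2t^4+6t^5\;\in\;[3t^3,9t^3].
\end{align*}
Hence each function has a unique minimizer, lying in $[t-9t^3,t-t^3]\subset(0,t)$. On the interval $(0,t)$,
\[
\phi_-(s)-\phi_+(s)=4t^2s^2(t-s)>0,
\]
and evaluating at the minimizer of $\phi_-$ gives $\min\phi_+<\min\phi_-$. On the same interval,
\[
\phi_+(s)\ge2t^4+2s^4-2t^2s^2-2t^5\ge\tfrac32t^4-2t^5\ge t^4.
\]
Finally, $\min\phi_+\le\phi_+(t)=3t^4+2t^6$.
\end{proof}

\begin{thm}[Simulation]\label{simulation}
For any system $R$, any $t\in(0,\tau]$, and any $p\in Q$, the sets \eqref{sets} satisfy
\begin{align*}
P_Y\big(\gamma_0(t,p,q)\big)&=\big\{\gamma_1(\psi_2(t),q)\big\}\qquad\text{for all }q\in R_t(p),\\
P_X\big(\gamma_1(t,p)\big)&=\big\{\gamma_2(\psi_3(t),p)\big\},\\
P_Y\big(\gamma_2(t,p)\big)&=\big\{\gamma_3(\psi_2(t),p)\big\},\\
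P_X\big(\gamma_3(t,p)\big)&=\big\{\gamma_0(\psi_3(t),p,q):q\in R_{\psi_3(t)}(p)\big\}.
\end{align*}
In each case the squared distance lies in $[t^4,3.1\,t^4]$. Furthermore,
\begin{equation}\label{subtrans}
d(v,X\cap Y)\le4\big(d(v,X)+d(v,Y)\big)\qquad\text{for all }v\in\E.
\end{equation}
\end{thm}

\begin{proof}
Let $v\in\Gamma_j$ be one of the four points being projected. The target set is $\Gamma_{j+1}\cup\Gamma_{j-1}$, together with $Z$ when $j$ is odd.

For every $s\in[0,\tau]$, the set $\Gamma_{j+1}$ contains a point with first component $s$ and with $a'=a$. (When $j=3$, this is because $R_s(p)$ is nonempty.) By \eqref{coupling} and Lemma \ref{twist}, the squared distance from $v$ to $\Gamma_{j+1}$ is therefore $\min\phi_+$. It is attained exactly when $s=\psi_\mu(t)$ and $a'=a$, and these are the points listed. The squared distance from $v$ to $\Gamma_{j-1}$ is at least $\min\phi_-$, which is strictly larger.

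It remains to exclude the points $v'=\gamma_1(s,\dagger)$ of $Z$ when $j$ is odd. If $|s-t|\ge2t^2$, then $|v-v'|^2\ge4t^4$. Otherwise $s^2\ge0.96\,t^2$. When $j=1$, the third components and \eqref{far} then give
\[
|v-v'|^2\ge t^4+s^4+\tfrac85t^2s^2>3.4\,t^4 .
\]
When $j=3$, the second components give
\[
|v-v'|^2\ge|w(t)+w(s)|^2\ge(t^2+s^2)^2>3.8\,t^4.
\]
In every case $|v-v'|^2>\min\phi_+$, and the four formulas follow.

A point $x\in X\setminus Z$ with first component $t$ lies within distance $3t^2$ of $\gamma_1(t,\dagger)$, while $d(x,Y)\ge t^2$. Thus $d(x,Z)\le3\,d(x,Y)$ for all $x\in X$. Given $v\in\E$, choosing $x\in P_X(v)$ yields
\[
d(v,Z)\le d(v,X)+3\big(d(v,X)+d(v,Y)\big),
\]
which proves \eqref{subtrans}.
\end{proof}

The theorem describes every alternating sequence. If $x_0=\gamma_2(t_0,p_0)$ with $t_0>0$, and we define $t_{k+1}=\psi_3(\psi_2(t_k))$, then
\begin{equation}\label{orbit}
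x_{2l}=\gamma_2(t_{2l},p_l),\qquad x_{2l+1}=\gamma_0(t_{2l+1},p_l,p_{l+1}),\qquad p_{l+1}\in R_{t_{2l+1}}(p_l),
\end{equation}
for as long as $p_l\ne\dagger$, and any such choice of successors can occur. If $p_l=\dagger$, then $x_{2l}\in Z$. Any other starting point in $X\setminus Z$ lies in $\Gamma_0$, and after one iteration the sequence has either stopped or taken the form above.

We call an alternating sequence {\em slow} if $\sqrt{k}\,|x_k|$ is bounded above and away from zero for $k\ge1$. A slow sequence converges to the origin, but not linearly.

\begin{cor}[Stopping or slow convergence]\label{dichotomy}
Consider a system $R$ and the sets \eqref{sets}.
\begin{enumerate}
\item[(i)] If every path ends, then every alternating sequence stops. If every path ends within $N$ steps, then every alternating sequence stops within $2N+1$ iterations.
\item[(ii)] Suppose that points $p_0,p_1,\ldots\in Q$ and a number $\bar s\in(0,\tau]$ satisfy $p_{l+1}\in R_s(p_l)$ for all $l$ and all $s\in(0,\bar s)$. Then a slow sequence starts from $\gamma_2(t_0,p_0)$, for each $t_0\in(0,\bar s)$. If these successors are unique, then all projections along the sequence are single-valued.
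\end{enumerate}
\end{cor}

\begin{proof}
Given \eqref{orbit}, only the speed needs checking. By Lemma \ref{twist},
\[
2\le\psi_\mu(t)^{-2}-t^{-2}\le19,
\]
so $4k\le t_k^{-2}-t_0^{-2}\le38k$. The result follows since $t_k\le|x_k|\le2t_k$.
\end{proof}

No Lyapunov function is required of the system, because the height $t$ supplies the descent. With the tent map $p\mapsto1-|2p-1|$, for instance, we obtain convergent alternating sequences, free of ties, whose rescaled last components are chaotic.

The following example already rules out a first-order characterization, without any appeal to computability.

\begin{exa}\label{integers}
Take $m=1$ and a parameter $\eta\in(0,1]$. For every $t$, let the successors of $p\in[0,1]$ be
\[
p+\eta\quad\text{if }p+\eta\le1,\qquad 0\quad\text{if }p=1,\qquad \dagger\quad\text{if }p+\eta\ge1.
\]
An endless path must visit $0$ and later land exactly on $1$. Hence one exists if and only if $1/\eta$ is an integer, and otherwise all paths end within $2/\eta+3$ steps. We obtain a semi-algebraic family of pairs $(X_\eta,Y)$ in $\R^7$ for which linear convergence near the origin, uniform or not, fails exactly when
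\[
\eta\in\big\{1,\tfrac12,\tfrac13,\ldots\big\}.
\]
A first-order condition, even one involving arbitrary real constants, would instead fail on a finite union of points and intervals.
\end{exa}

\section{Turing machines and piecewise affine maps}

A Turing machine $M$ has states $0,\ldots,K-1$, symbols $0,\ldots,A-1$ (with $0$ blank), and a two-way infinite tape. An instruction for a given state and scanned symbol prescribes a new state, a symbol to write, and a move left or right. A {\em configuration} consists of a state, the sequence of symbols read leftward from the cell to the left of the head, and the sequence read rightward from the scanned cell. We allow infinitely many nonblank symbols. A configuration is {\em halted} if no instruction applies, and $M$ is {\em mortal} if every configuration leads to a halted one.

Besides the undecidability of the halting problem, we use the following result of Hooper \cite{Hooper}. For another proof, see \cite{KO}.

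\begin{thm}[Hooper]\label{hooper}
No algorithm decides whether a given Turing machine is mortal.
\end{thm}

The next encoding is standard \cite{Moore,KCG,BBKT}. We prove it because we need to control all orbits, and not only those of encoded configurations.

\begin{lem}[Encoding]\label{encoding}
From a machine $M$ one can compute a finite union $D\subset[0,1]^2$ of disjoint closed rational rectangles, and a map $T\colon D\to[0,1]^2$ that is affine with rational coefficients on each rectangle, with the following properties.
\begin{enumerate}
\item[(i)] Each configuration has a {\em code} in $[0,1]^2$, which is rational and computable when the tape has finitely many nonblank symbols. The code of a halted configuration lies outside $D$. The code of any other lies in $\inT D$, and $T$ maps it to the code of the next configuration.
\item[(ii)] The machine is mortal if and only if, for some $N$, no point $p$ has all of $p,T(p),\ldots,T^{N-1}(p)$ in $D$.
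\end{enumerate}
\end{lem}

\begin{proof}
For symbols $a$ and states $\alpha$, define maps on $[0,1]$ by
\[
f_a(\lambda)=\frac{2a+1+\lambda}{2A+1}\qquad\text{and}\qquad g_\alpha(\lambda)=\frac{2\alpha+1+\lambda}{2K+1}.
\]
The ranges of the maps $f_a$ are disjoint intervals, as are those of the maps $g_\alpha$. Give a sequence of symbols $(a_j)_{j\ge1}$ the value $\sum_j(2a_j+1)(2A+1)^{-j}$, which lies in $(0,1)$. Prefixing a symbol $a$ applies $f_a$ to the value. A configuration with state $\alpha$, whose left and right sequences have values $\lambda$ and $\rho$, receives the code $(g_\alpha(\lambda),\rho)$.

The rectangles
\[
\big\{\big(g_\alpha f_b(\lambda),\,f_a(\rho)\big):\lambda,\rho\in[0,1]\big\}
\]
are pairwise disjoint. Let $D$ be the union of those for which $M$ has an instruction for state $\alpha$ and symbol $a$. If that instruction prescribes state $\alpha'$ and symbol $a'$, let $T$ map the displayed point to
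\[
\big(g_{\alpha'}f_{a'}f_b(\lambda),\,\rho\big)\qquad\text{or}\qquad\big(g_{\alpha'}(\lambda),\,f_bf_{a'}(\rho)\big),
\]
according as the head moves right or left. Property (i) follows, and with it the ``if'' part of (ii).

Conversely, suppose that arbitrarily long orbits remain in $D$. Since $D$ is compact and $T$ is continuous, some infinite orbit remains in $D$. Assign to each number $\lambda\in[0,1]$ a sequence of symbols $[\lambda]$, recursively: if $\lambda=f_a(\lambda')$ for some $a$ and $\lambda'\in[0,1]$, then $[\lambda]$ is $a$ followed by $[\lambda']$, and otherwise $[\lambda]$ is blank. Each point $(g_\alpha(\lambda),\rho)$ then determines the configuration $(\alpha,[\lambda],[\rho])$. By the formulas for $T$, a point $p\in D$ determines a configuration that is not halted, and $T(p)$ determines the next one. The infinite orbit thus yields a computation that never halts.
\end{proof}

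For each $N$, the condition in (ii) is decidable. The mortal machines are therefore recursively enumerable, so by Theorem \ref{hooper} the remaining machines are not.

\section{Main result}

\begin{thm}[Two reductions]\label{main}
From any Turing machine $M$ one can compute pairs of compact semi-algebraic sets $X,Y$ with the following properties.
\begin{enumerate}
\item[(a)] A pair in $\R^9$ such that, if $M$ is mortal, then all alternating sequences stop within a common number of iterations, and otherwise slow sequences start arbitrarily near the origin.
\item[(b)] A pair in $\R^{13}$ such that, if $M$ never halts when started on the blank tape, then every alternating sequence stops, and otherwise slow sequences start arbitrarily near the origin.
\end{enumerate}
In both cases, the set $Y$ and the arc $X\cap Y$ containing the origin are independent of $M$, the subtransversality inequality \eqref{subtrans} holds, and the slow sequences can be chosen so that all their projections are single-valued.
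\end{thm}

\begin{proof}
Take $D$ and $T$ from Lemma \ref{encoding}. In each case we define a system and use the sets \eqref{sets}.

(a) Let $m=2$. For every $t$, let the successors of a point $p\in[0,1]^2$ be
\begin{equation}\label{machine}
T(p)\quad\text{if }p\in D,\qquad\qquad \dagger\quad\text{if }p\notin\inT D.
\end{equation}
Both conditions are closed, and at least one always holds, so this defines a system. If $M$ is mortal, then by Lemma \ref{encoding}(ii) all paths end within a common number of steps, and Corollary \ref{dichotomy}(i) applies. Otherwise, the codes of an endless computation lie in $\inT D$, and each is the unique successor of the one before. Corollary \ref{dichotomy}(ii) then applies.

(b) Let $m=4$, and write points of the cube as $(p,c,\eta)$, with $p\in[0,1]^2$. We regard $c$ as a clock advancing by the amount $\eta$. Let $p^*$ be the code of the initial configuration on the blank tape. Define $R_t(p,c,\eta)$ to consist of
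\begin{align*}
&(T(p),\,c+\eta,\,\eta) &&\text{if }p\in D,\ \ c+\eta\le1,\ \text{ and }\ \eta\ge t &&\text{(a {\em move})},\\
&(p^*,\,0,\,\eta) &&\text{if }p\notin\inT D\ \text{ and }\ \eta\ge t &&\text{(a {\em restart})},\\
&\dagger &&\text{if }c+\eta\ge1\ \text{ or }\ \eta\le t.
\end{align*}
Again the conditions are closed and exhaustive, so $R$ is a system.

Suppose that $M$ never halts from the blank tape, and that some path is endless. Along this path $\eta$ is constant, and it is positive because the numbers $s_l$ are positive. At most $1/\eta$ moves can occur in succession, so the path restarts infinitely often. After the first restart, however, its component $p$ follows the orbit of $p^*$. That orbit remains in $\inT D$, so a second restart is impossible. Hence every path ends, and Corollary \ref{dichotomy}(i) applies.

Suppose instead that $M$ halts after $L$ steps, and let $\eta=1/(L+2)$. For every $t<\eta$, the points
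\[
\big(T^l(p^*),\,l\eta,\,\eta\big)\qquad(l=0,1,\ldots,L)
\]
form a cycle, each having the next as its unique successor. Corollary \ref{dichotomy}(ii) completes the proof.
\end{proof}

Theorem \ref{basic} is contained in the following consequence.

\begin{cor}[Undecidability]\label{undecidable}
Consider pairs of compact semi-algebraic sets in $\R^n$ containing the origin, and the convergence of alternating projections near the origin.
\begin{enumerate}
\item[(i)] For $n\ge9$, the pairs for which linear convergence fails are not recursively enumerable. The same is true for uniform linear convergence. In particular, both properties are undecidable.
\item[(ii)] For $n\ge9$, the pairs for which uniform linear convergence holds are recursively enumerable, but no computable function of the pair bounds the least $N$ for which they satisfy $(T_N)$.
\item[(iii)] For $n\ge13$, the pairs for which linear convergence holds are not recursively enumerable.
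\end{enumerate}
\end{cor}

\begin{proof}
Embedding the sets in a larger space leaves the alternating sequences unchanged. In Theorem \ref{main}(a), a mortal machine gives uniform linear convergence, by Proposition \ref{hierarchy}, and any other machine destroys linear convergence. Enumerating the failures of either property would therefore enumerate the machines that are not mortal. This proves (i). The enumeration in (ii) comes from Proposition \ref{hierarchy}, and a computable bound on $N$ would make uniform linear convergence decidable. Finally, by Theorem \ref{main}(b), an enumeration in (iii) would list the machines that never halt from the blank tape, which is impossible.
\end{proof}

Part (iii) concerns linear convergence exactly as defined in \cite{DIL}. It shows that every computable list of checkable sufficient conditions, even an infinite one, misses some pair for which the method converges linearly. Part (i) says the same of obstructions.

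Finite termination is only a convenience in these examples. Taking the products of $X$ and $Y$ with two line segments crossing at an acute angle makes the method act separately on the two factors, and turns stopping into linear convergence at the rate of the segments.

\section{Starting points}

So far, the sets have varied. We end by fixing them and varying the starting point. For closed semi-algebraic sets, one of them bounded, \cite[Theorem 7.3]{DIL} shows that the iterates approach the intersection whenever the initial gap is small enough. The exact set of successful starting points, by contrast, can be undecidable.

\begin{thm}[Fixed sets]\label{fixed}
There exist pairs of compact semi-algebraic sets with the following properties.
\begin{enumerate}
\item[(a)] A pair in $\R^9$ for which no algorithm decides whether the method, started at a given rational point, converges linearly.
\item[(b)] A pair in $\R^{10}$, meeting in a single point, for which no algorithm decides whether the method, started at a given rational point, converges to that point.
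\end{enumerate}
Both statements hold even if we consider only starting points from which every projection is single-valued.
\end{thm}

\begin{proof}
Fix a machine whose halting problem on finite inputs is undecidable, and let $X$ and $Y$ come from the system \eqref{machine}. If $p$ is the code of an initial configuration, then the point $x_0=\gamma_2(\tau,p)$ is rational. By Lemma \ref{encoding}(i) and Theorem \ref{simulation}, the alternating sequence from $x_0$ involves no ties. It stops if the computation halts, and is slow otherwise. This proves (a).

For (b), add a coordinate. Let $e=(0,0,h,0)\in\E$ and $\zeta=(e,0)$, and define
\[
\widetilde X=(X\times\{0\})\cup\{\zeta\},\qquad \widetilde Y=(Y\times\{1\})\cup\{\zeta\}.
\]
These sets meet only at $\zeta$. Squared distances between $X\times\{0\}$ and $Y\times\{1\}$ exceed the original ones by exactly $1$. The method started at $(x_0,0)$ therefore follows the sequence in (a), with squared steps in $[1,1+3.1\,t^4]$, unless $\zeta$ is at least as near.

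Consider an iterate $y\in Y$ with first component $t>0$. We have
\[
|(y,1)-\zeta|^2\ge1+(1-t^2)^2>1+3.1\,t^4,
\]
so $\zeta$ is not chosen. Next consider an iterate $x\in X$ with first component $t>0$ and third component $t^2\sigma(q)$. In this case
\[
|(x,0)-\zeta|^2=1+|x|^2-2t^2\ip{\sigma(q)}{h},\qquad\text{with}\quad t^2\le|x|^2\le t^2+4t^4 .
\]
If $q\in Q$, then by \eqref{far} this quantity exceeds $1+t^2$, and again $\zeta$ is not chosen. If $q=\dagger$, it is less than $1$, so $\zeta$ is the unique nearest point of $\widetilde Y$. The method thus reaches $\zeta$ if the computation halts. Otherwise its iterates in $\widetilde X$ converge to the origin, which lies outside $\widetilde Y$.
\end{proof}

We do not know the least dimension in which linear convergence is undecidable. Nor do we know whether it remains undecidable when one of the two sets is convex, or a linear subspace. Our construction needs near-ties in the projections onto both sets.

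\end{document}
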